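# Which Solution Does the Distributed Subgradient Method Select Under Random Quantization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-time-scale subgradient method of Doan, Maguluri and Romberg, in which the nodes of a network exchange randomly quantized estimates. These estimates are known to converge almost surely to some solution. When there are many solutions the limit is random, and we ask where it lies and what its law is. We show that the quantization noise drives the limit into the relative interior of the solution set, apart from explicit exceptional points tied to the grid, and gives it a density on every cell of the grid. Both properties can fail for step sizes under which the method still converges. Among the admissible power-law step sizes, we find exactly those that guarantee the first property, and we find the critical exponent for the second. For absolute-loss regression with gradient step $1/k$ and consensus step $1/k^s$, the transition occurs at $s=3/4$.

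## 1 Introduction

This paper concerns a network of nodes that minimize a sum of local convex functions while exchanging finitely many bits per iteration. For this task, Doan, Maguluri and Romberg [1] combine random quantization with two step sizes, one for consensus and one for the subgradient. They prove that all nodes converge almost surely to a common solution.

Solutions are often not unique. Examples include medians, absolute-loss regression, underdetermined least squares and feasibility problems. The algorithm then makes a choice, which determines, for instance, which data points are fitted exactly. Related work on quantized methods [2–5] bounds the optimality gap or the distance to the solutions. Such bounds do not describe this choice, and to our knowledge it has not been studied.

The closest results concern pure consensus, where the objective is zero. Kar and Moura [6] bound the mean-square error of the limit of a dithered consensus scheme. With scalar estimates and one-bit messages, the iteration of [1] becomes the network of reinforced processes of Aletti, Crimaldi and Ghiglietti. They show that its limit has no atom between the two quantization levels [7], and they study its mass at those levels [8]. A nonzero objective adds two difficulties: the solution set has a boundary that can hold the iterates, and the disagreement between nodes creates a drift along the solution set.

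We use several known ideas. Excluding a limit by comparing the remaining noise with the remaining drift is classical in stochastic approximation; see Pemantle [9, 10]. Our drift estimate adapts the standard argument for Fejér monotone sequences when the target set has an interior [11]. Our density proof follows the frozen-coefficient method of Fournier and Printems [12] and Debussche and Romito [13].

**Main Contributions.** We first show that, under three inequalities on the step-size exponents, the limit lies in the relative interior of the solution set unless it is locked by the grid. In this respect the quantized method behaves like an interior-point method [14]. Second, we show that the limit has a density on each cell of the grid. This strengthens the absence of atoms in [7], for our step sizes, even when the objective is zero. Third, we show that none of the three inequalities can be relaxed, and that the exponent in the density theorem is sharp.

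### 1.1 Notation and Definitions

**Notation:** Vectors are in boldface, $x_+=\max(x,0)$, and $\mathcal P_S$ is the Euclidean projection onto $S$. The relative interior of $S$ is $\operatorname{ri}S$. The letters $c,C$ denote positive deterministic constants. They may depend on the problem and change from line to line, but they do not depend on time.

**Random Quantization:** Let $\mathcal X\subset\mathbb R^d$ be a compact box. Each side carries a finite uniform grid that includes its endpoints. The quantizer $\mathcal Q$ rounds a coordinate $x$ lying between consecutive grid points $\tau<\tau'$ to one of them, without bias. The variance is $(x-\tau)(\tau'-x)$. Given the past, all roundings are independent.

Let $\mathbf V(\mathbf x)$ be the covariance matrix of $\mathcal Q(\mathbf x)$. It is diagonal and Lipschitz in $\mathbf x$. A *cell* is a product of $d$ factors, each a grid point or an open interval between consecutive grid points. The cells partition $\mathcal X$. For a cell $F$, let $\mathcal L_F$ be the linear space parallel to $F$. It is the range of $\mathbf V(\mathbf x)$ for every $\mathbf x\in F$.

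## 2 Problem Formulation

Node $i\in\{1,\dots,n\}$ holds a function $f_i$ that is convex on a neighborhood of $\mathcal X$. The nodes solve

$$\min_{\mathbf x\in\mathcal X} f(\mathbf x)=\sum_{i=1}^n f_i(\mathbf x).\tag{1}$$

Let $f^*$ be the optimal value, $\mathcal X^*$ the solution set, and $T$ the linear space parallel to the affine hull of $\mathcal X^*$. We assume the following throughout.

**Assumption 1.** There are $p\ge1$ and $\mu>0$ with $f(\mathbf x)-f^*\ge n\mu\operatorname{dist}(\mathbf x,\mathcal X^*)^p$ on $\mathcal X$.

By Hoffman's bound, this holds with $p=1$ for polyhedral objectives and with $p=2$ for least squares. By the Łojasiewicz inequality, it holds with some $p$ for every semialgebraic objective.

A coordinate on the grid is transmitted without noise, which forces an exception. For example, if all $f_i=0$ and all nodes start at the same vertex of $\mathcal X$, they stay there.

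**Definition.** A solution $\mathbf z$ is *locked* if it minimizes $\mathbf v^T\mathbf x$ over $\mathcal X^*$ for some nonzero $\mathbf v\in T$ with $\mathbf V(\mathbf z)\mathbf v=0$.

**Remark 1.** Let $\mathbf z$ be locked, and let $I$ be the set of its coordinates that lie on the grid. Then $I\ne\emptyset$, and the grid point $\mathbf z_I$ lies on the boundary of the projection of $\mathcal X^*$ to $\mathbb R^I$. The boundary of a convex set has measure zero. Hence, if $\mathcal X^*$ lies in the interior of $\mathcal X$, almost every small translate of the objective has no locked solution.

## 3 The Distributed Subgradient Method Under Random Quantization

Let $\mathbf A=[a_{ij}]$ be a doubly stochastic weight matrix for the network, with $\sigma_2=\|\mathbf A-\frac1n\mathbf 1\mathbf 1^T\|_2<1$. Fix subgradients $\mathbf g_i(\mathbf x)\in\partial f_i(\mathbf x)$ and initial points in $\mathcal X$. In round $k$, node $i$ broadcasts $\mathbf q_i(k)=\mathcal Q(\mathbf x_i(k))$ and sets

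$$\mathbf x_i(k+1)=\mathcal P_{\mathcal X}\Big[(1-\beta(k))\mathbf x_i(k)+\beta(k)\sum_ja_{ij}\mathbf q_j(k)-\alpha(k)\mathbf g_i(\mathbf x_i(k))\Big].\tag{2}$$

Writing $t=k+2$, we take

$$\alpha(k)=t^{-a},\qquad\beta(k)=t^{-s},\qquad a\le1,\quad \tfrac12<s<2a-1.\tag{3}$$

These are exactly the exponents allowed by the summability conditions of [1]. In the single case $(a,p)=(1,2)$ we also assume $\mu>1/6$, which can be arranged by scaling the objective.

**Proposition 1** ([1, Theorem 1]). Under (2) and (3), almost surely all $\mathbf x_i(k)$ converge to a common point $\tilde{\mathbf x}\in\mathcal X^*$.

### 3.1 The Role of the Step Sizes

Four polynomially decreasing sequences govern the limit:

$$\varepsilon=t^{1/2-s},\qquad\rho=\frac\alpha\beta,\qquad\omega=\rho+\frac{\beta^2}\alpha,\qquad\Omega=t\alpha\omega .$$

Here $\varepsilon$ is the size of all the noise still to come, and $\rho$ is the size of the disagreement caused by the local subgradients. We have $\alpha\le\beta\le\rho\le1$, $\sqrt\beta\le\omega\le\Omega\le2$, $\varepsilon^2\le\Omega$, and

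$$\sum_{k\ge K}\beta^2(k)\sim\frac{\varepsilon^2(K)}{2s-1},\qquad\sum_{k\ge K}\alpha(k)\omega(k)\le C\Omega(K).\tag{4}$$

Our three conditions are

$$\begin{aligned}
&\text{(C1)}&s&\le a-\tfrac14,&&\text{that is, }\ t\alpha\rho\le\varepsilon,\\
&\text{(C2)}&(p+1)(2s-1)&\le2a-1,&&\text{that is, }\ \rho\le\varepsilon^p,\\
&\text{(C3)}&(p-2)(2s-1)&\le2(1-a),&&\text{that is, }\ \beta^2/\alpha\le\varepsilon^p.
\end{aligned}$$

Informally, each says that the noise overcomes one effect. The disagreement tilts the objective along $\mathcal X^*$, causing a remaining drift of up to $t\alpha\rho$. It also displaces the effective boundary of $\mathcal X^*$ by up to $\rho^{1/p}$, and this boundary can carry the iterates with it as it returns. Finally, a flat objective may attract the iterates too slowly for the noise to carry them inside.

## 4 Selection Results

Let $\mathcal F_k$ be generated by the messages sent before round $k$. Let $\mathbf e_i=\mathbf q_i-\mathbf x_i$, and let a bar denote an average over the nodes. Write $\alpha(k)\boldsymbol\nu_i(k)$ for the vector subtracted by the projection in (2). It is normal to $\mathcal X$ at $\mathbf x_i(k+1)$. Then

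$$\bar{\mathbf x}(k+1)=\bar{\mathbf x}(k)-\alpha(k)\mathbf u(k)+\beta(k)\bar{\mathbf e}(k),\qquad\mathbf u=\frac1n\sum_i\big(\mathbf g_i(\mathbf x_i)+\boldsymbol\nu_i\big).\tag{5}$$

We also set

$$\boldsymbol\pi(k)=\mathcal P_{\mathcal X^*}[\bar{\mathbf x}(k)],\qquad\delta(k)=\|\bar{\mathbf x}(k)-\boldsymbol\pi(k)\|,\qquad\mathbf M(K)=\sum_{k\ge K}\beta(k)\bar{\mathbf e}(k).$$

The last series converges almost surely and in $L^2$.

### 4.1 Preliminaries

The three lemmas below are proved in the appendix. The first says that the average follows an inexact subgradient method.

**Lemma 1.** We have $\|\mathbf u(k)\|\le C$ and $\|\mathbf x_i(k+1)-\mathbf x_i(k)\|\le C\beta(k)$. There are random variables $N(k)\ge0$ such that

$$\|\mathbf x_i-\bar{\mathbf x}\|\le C\rho+N,\qquad\mathbb EN^2\le C\beta,\qquad\mathbb E\sum_{k\ge K}\alpha(k)N(k)\le C\varepsilon(K)\sqrt{\Omega(K)}.$$

Moreover, with $\eta=C_0(\rho+N)$ for a suitable constant $C_0$,

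$$\mathbf u^T(\bar{\mathbf x}-\mathbf z)\ge\mu\delta^p-\eta\qquad\text{for all }\mathbf z\in\mathcal X^*.\tag{6}$$

Define $w=\mathbf u^T(\bar{\mathbf x}-\boldsymbol\pi)+\eta$ and $S(K)=\sum_{k\ge K}\alpha(k)w(k)$. By (6),

$$w\ge\mu\delta^p\qquad\text{and}\qquad\mathbf u^T(\mathbf z-\boldsymbol\pi)\le w\quad\text{for all }\mathbf z\in\mathcal X^*.\tag{7}$$

The second lemma bounds $S(K)$, and through (7) the drift along the solution set.

**Lemma 2.** Suppose that $p\le2$, or that (C2) and (C3) hold. Then $\mathbb E\delta^2(K)\le C\Omega(K)$ and

$$S(K)\le C\big(\delta^2(K)+\Omega(K)\big)+R(K),\tag{8}$$

where $R(K)\ge0$ and $\mathbb ER(K)\le C\varepsilon(K)\sqrt{\Omega(K)}$. In particular, $\mathbb ES(K)\le C\Omega(K)$. Furthermore,

$$\mathbb E\sup_{k\ge K}\|\bar{\mathbf x}(k)-\bar{\mathbf x}(K)\|^2\le C\sqrt{\Omega(K)}.\tag{9}$$

The third lemma compares the remaining noise with a Gaussian vector. Given $\mathcal F_K$, let $\mathbf G(K)$ be centered Gaussian with covariance $\frac1n\mathbf V(\bar{\mathbf x}(K))\sum_{k\ge K}\beta^2(k)$.

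**Lemma 3.** Under the hypothesis of Lemma 2, let $0<h\le\varepsilon(K)$. Let $\psi$ be a smooth function, possibly depending on $\mathcal F_K$, with $\|\nabla^j\psi\|\le h^{-j}$ for $0\le j\le3$. Then

$$\mathbb E\Big|\mathbb E\big[\psi(\mathbf M(K))-\psi(\mathbf G(K))\mid\mathcal F_K\big]\Big|\le C\big(\varepsilon(K)/h\big)^3\,\Omega(K)^{1/4}.$$

### 4.2 The Location of the Limit

We give a short sketch after each main result. Complete proofs are in Section 6.

**Theorem 1.** Suppose that (C1), (C2) and (C3) hold. Then, almost surely, $\tilde{\mathbf x}$ belongs to $\operatorname{ri}\mathcal X^*$ or is locked.

*Proof Sketch.* At a relative boundary point, some inward normal $\mathbf v$ points into $\operatorname{ri}\mathcal X^*$. Convergence to that point forces $\mathbf v^T\mathbf M(K)\le\|\mathbf v\|\delta(K)+S(K)$ for all large $K$. The noise violates this infinitely often unless it vanishes in the direction $\mathbf v$.

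**Remark 2.** For $a=1$, the conditions reduce to $p\le2$ and $s\le(p+2)/(2p+2)$. The threshold is $3/4$ for $p=1$ and $2/3$ for $p=2$. For $3/4<a<1$ and any $p$, the conditions hold once $s$ is close enough to $1/2$.

### 4.3 The Law of the Limit

For a cell $F$, put $F^*=F\cap\operatorname{ri}\mathcal X^*$. By Lebesgue measure on a nonempty $F^*$ we mean that of its affine hull, which is a unit mass if $F^*$ is a point.

**Theorem 2.** Suppose that $p\le2$, or that (C2) and (C3) hold. Suppose also that either

(i) $s<a-\frac14$, or

(ii) every $f_i$ is polyhedral or quadratic.

Then, for every cell $F$, the law of $\tilde{\mathbf x}$ restricted to $F^*$ has a density with respect to Lebesgue measure on $F^*$. Moreover, $\mathbb P(\tilde{\mathbf x}\in F^*)=0$ unless $\mathcal P_T\mathcal L_F\subset\mathcal L_F$.

*Proof Sketch.* Along $T$, the limit equals $\bar{\mathbf x}(K)+\mathbf M(K)$ up to an error polynomially smaller than $\varepsilon(K)$. Using this at every scale shows that the Gaussian smoothings of its localized law converge in $L^1$.

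### 4.4 Sharpness of the Conditions

**Theorem 3.** Let $n=d=2$, $\mathcal X=[-1,1]^2$ and $a_{ij}=1/2$. Use one bit per coordinate, and start both nodes at the origin. Fix $p\ge1$ and exponents satisfying (3).

(a) If any of (C1), (C2), (C3) fails, there is a problem with $\mathcal X^*=[-1,0]\times\{0\}$ and $\mathbb P(\tilde{\mathbf x}=\mathbf 0)>0$.

(b) If $s>a-\frac14$, there is a problem with $\mathcal X^*=[-1,1]\times\{0\}$ and $\mathbb P(\tilde{\mathbf x}=\mathbf 0)>0$.

These problems satisfy Assumption 1 with the given $p$, and with $\mu=1/2$ when $p=2$.

Here $\mathbf V(\mathbf 0)$ is the identity, so the origin is not locked. Thus the conclusion of Theorem 1 fails in (a), and that of Theorem 2 fails in (b).

*Proof Sketch.* Conflicting subgradients keep the second coordinate of node 1 of order $\rho$. We couple the two coordinates so that one of the effects in Section 3.1 dominates the noise.

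## 5 Examples

**Absolute loss.** Let each $f_i$ be a sum of terms $|\mathbf c^T\mathbf x-b|$, and take $a=1$ as in [1, Remark 1]. Suppose that no solution is locked and that $s\le3/4$. By Theorems 1 and 2, the law of $\tilde{\mathbf x}$ is a finite sum of densities on the sets $F^*$.

Each term is affine on $\mathcal X^*$, since the terms are convex and have a constant sum there. A nonnegative affine function that vanishes at a relative interior point vanishes on the whole set. Hence, almost surely, the limit interpolates only those data points that every solution interpolates. If $\mathcal X^*$ has an interior, as for the median of an even number of distinct values, every node holds an exact solution from some finite time on.

For every $s>3/4$, Remark 3 below gives a problem with three data points whose limit is an unlocked endpoint of the solution set with positive probability.

**The effect of quantization.** Let $\mathcal X=[-1,1]$, $f_i(x)=x_+^2/4$, $a=1$ and $s=2/3$, and start all nodes at $1/2$. With exact messages, $x_i(k+1)=(1-\alpha(k)/2)x_i(k)$, which tends to the endpoint $0$ of $\mathcal X^*=[-1,0]$. With one-bit messages, Theorem 1 shows that the limit is almost surely negative.

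## 6 Proofs of Main Results

### 6.1 Proof of Theorem 1

*Step 1: an inward normal.* Let $\mathbf z\in\mathcal X^*\setminus\operatorname{ri}\mathcal X^*$. We claim that there is a nonzero $\mathbf v\in T$ with

$$\mathbf z+\mathbf v\in\operatorname{ri}\mathcal X^*\qquad\text{and}\qquad\mathbf v^T(\mathbf x-\mathbf z)\ge0\quad\text{for all }\mathbf x\in\mathcal X^*.\tag{10}$$

The cone $D=\{\lambda(\mathbf x-\mathbf z):\lambda>0,\ \mathbf x\in\operatorname{ri}\mathcal X^*\}$ is convex, is open in $T$, and does not contain $\mathbf 0$. Let $D^*=\{\mathbf v\in T:\mathbf v^T\mathbf y\ge0\text{ for all }\mathbf y\in D\}$.

If the two cones were disjoint, some nonzero $\mathbf c\in T$ would satisfy $\mathbf c^T\mathbf y\ge0\ge\mathbf c^T\mathbf v$ for all $\mathbf y\in D$ and $\mathbf v\in D^*$. The first inequality gives $\mathbf c\in D^*$, and the second then gives $\|\mathbf c\|^2\le0$. So the cones meet, and a positive multiple of a common element satisfies (10).

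*Step 2: a pathwise inequality.* Consider a sample path with $\tilde{\mathbf x}=\mathbf z$. Since $\boldsymbol\pi(k)\to\mathbf z$, we have $\boldsymbol\pi(k)+\mathbf v\in\mathcal X^*$ for all large $k$. Then (7) gives $\mathbf u(k)^T\mathbf v\le w(k)$. Summing (5), for large $K$,

$$\mathbf v^T(\mathbf z-\bar{\mathbf x}(K))\ge\mathbf v^T\mathbf M(K)-S(K).$$

By (10), $\mathbf v^T(\mathbf z-\boldsymbol\pi(K))\le0$. Therefore

$$\mathbf v^T\mathbf M(K)\le\|\mathbf v\|\delta(K)+S(K)\qquad\text{for all large }K.\tag{11}$$

*Step 3: times at which the right side is small.* By (7) and Lemma 2,

$$\sum_{k=K}^{2K-1}\alpha(k)\mathbb E\delta^p(k)\le C\Omega(K).$$

Conditions (C2) and (C3) give $\omega\le2\varepsilon^p$. Hence there are deterministic $k_j\in[2^j,2^{j+1})$ with $\mathbb E\delta^p(k_j)\le C\omega(k_j)\le C\varepsilon^p(k_j)$. By Fatou's lemma,

$$\liminf_j\delta(k_j)/\varepsilon(k_j)<\infty\quad\text{a.s.}\tag{12}$$

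Also $\sum_j\mathbb ER(k_j)/\varepsilon(k_j)<\infty$, and (C1) gives $\Omega\le2\varepsilon$. Since $\delta$ is bounded, (8) yields a constant $C_1$ such that, almost surely,

$$S(k_j)\le C_1\big(\delta(k_j)+\varepsilon(k_j)\big)\qquad\text{for all large }j.\tag{13}$$

*Step 4: the noise at these times.* Fix an integer $r$ and an open ball $O\subset\mathbb R^d$ with rational center and radius. Put

$$B_j=\{\delta(k_j)\le r\varepsilon(k_j),\ \ \mathbf M(k_j)/\varepsilon(k_j)\in O\}.$$

Let $\psi_O$ be smooth, with values in $[0,1]$, and positive exactly on $O$. Apply Lemma 3 with $h=\varepsilon(k_j)$ to a constant multiple of $\psi_O(\cdot/h)$. The errors are summable in $j$. Thus, by (4),

$$\mathbb E\big[\psi_O(\mathbf M(k_j)/\varepsilon(k_j))\mid\mathcal F_{k_j}\big]$$

converges almost surely to the integral of $\psi_O$ under the centered Gaussian law with covariance $\mathbf V(\tilde{\mathbf x})/(n(2s-1))$.

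Consequently, $\limsup_j\mathbb P(B_j\mid\mathcal F_{k_j})>0$ almost surely on the event that $O$ meets the range of $\mathbf V(\tilde{\mathbf x})$ and the lower limit in (12) is less than $r$. On this event $B_j$ occurs infinitely often, almost surely, because Lévy's zero–one law gives, for every $J$,

$$\limsup_j\mathbb P(B_j\mid\mathcal F_{k_j})\le\mathbf 1\Big\{\bigcup_{l\ge J}B_l\Big\}.$$

There are countably many pairs $(r,O)$, so this holds for all of them outside a single null set.

Now take a path outside these null sets with $\tilde{\mathbf x}\notin\operatorname{ri}\mathcal X^*$. Take $\mathbf v$ from Step 1, and take $r$ larger than the lower limit in (12). If $\mathbf V(\tilde{\mathbf x})\mathbf v\ne0$, some rational ball $O$ meets the range of $\mathbf V(\tilde{\mathbf x})$ and satisfies $\mathbf v^T\mathbf y>\|\mathbf v\|r+C_1(r+1)$ for all $\mathbf y\in O$. The occurrence of infinitely many $B_j$ then contradicts (11) and (13). Hence $\mathbf V(\tilde{\mathbf x})\mathbf v=0$, and by (10) the limit is locked. ∎

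### 6.2 Proof of Theorem 2

Let $F^*\ne\emptyset$ and $U=\mathcal P_T\mathcal L_F$. The space parallel to $F^*$ is $T\cap\mathcal L_F$, which is contained in $U$. The two are equal exactly when $U\subset\mathcal L_F$. In that case $\mathcal P_U$ maps $F^*$ isometrically onto an open subset of $U$. Otherwise $\mathcal P_UF^*$ is null in $U$.

It therefore suffices to show that $\mathbb P(\tilde{\mathbf x}\in F^*,\ \mathcal P_U\tilde{\mathbf x}\in\cdot\,)$ is absolutely continuous on $U$. We may assume $U\ne\{\mathbf 0\}$.

*Step 1: localization.* Fix $\mathbf z\in F^*$. If $\mathbf y=\mathcal P_T\mathbf l\ne0$ with $\mathbf l\in\mathcal L_F$, then $\mathbf y^T\mathbf l=\|\mathbf y\|^2>0$, so $\mathbf y^T\mathbf V(\mathbf z)\mathbf y>0$. We can thus choose $r>0$ such that:

- $\mathbf y^T\mathbf V(\mathbf x)\mathbf y\ge c\|\mathbf y\|^2$ for $\mathbf y\in U$ and $\mathbf x\in\mathcal X$ with $\|\mathbf x-\mathbf z\|\le r$;
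- $\mathcal X^*$ contains all points of $\mathbf z+T$ within distance $3r$ of $\mathbf z$.

Put $\chi(\mathbf x)=(r-\|\mathbf x-\mathbf z\|)_+$. Countably many such balls cover $F^*$, so it is enough to find a density for the measure

$$\Lambda=\mathbb E\big[\chi(\tilde{\mathbf x});\ \mathcal P_U\tilde{\mathbf x}\in\cdot\,\big].$$

*Step 2: the drift along $T$.* Let $H_K$ be the event that $\|\bar{\mathbf x}(K)-\mathbf z\|\le r$ and $\sup_{k\ge K}\|\bar{\mathbf x}(k)-\bar{\mathbf x}(K)\|\le r$. We claim that for some $\gamma>0$ and all large $K$,

$$\mathbb E\big[\|\mathcal P_T(\tilde{\mathbf x}-\bar{\mathbf x}(K)-\mathbf M(K))\|;\ H_K\big]\le C\varepsilon(K)K^{-4\gamma}.\tag{14}$$

By (5), the norm is at most $\sum_{k\ge K}\alpha(k)\|\mathcal P_T\mathbf u(k)\|$.

In case (i), on $H_K$ we have $\|\boldsymbol\pi(k)-\mathbf z\|\le2r$. So $\mathcal X^*$ contains the ball of radius $r$ around $\boldsymbol\pi(k)$ in $\mathbf z+T$, and (7) gives $r\|\mathcal P_T\mathbf u\|\le w$. The left side of (14) is thus at most $C\Omega(K)$. Since $s<a-1/4$, the ratio $\Omega/\varepsilon$ decays polynomially.

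In case (ii), each $f_i$ is affine on $\mathcal X^*$, because these convex functions have a constant sum there. Thus all elements of $\partial f_i(\mathbf z)$ have the same projection $\mathbf c_i$ on $T$, and $\sum_i\mathbf c_i=0$. For polyhedral $f_i$, we have $\partial f_i(\mathbf x)\subset\partial f_i(\mathbf z)$ near $\mathbf z$. For quadratic $f_i$, the Hessian annihilates $T$. Either way, $\mathcal P_T\mathbf g_i(\mathbf x)=\mathbf c_i$ near $\mathbf z$. The normal cones of $\mathcal X$ near $\mathbf z$ are contained in the one at $\mathbf z$, which is orthogonal to $T$.

After decreasing $r$, it follows that $\mathcal P_T\mathbf u(k)=0$ whenever all $\mathbf x_i(k)$ and $\mathbf x_i(k+1)$ are within $3r$ of $\mathbf z$. On $H_K$ with $K$ large, Lemma 1 shows that this is so unless $N(k)\ge r/2$. Hence $\|\mathcal P_T\mathbf u\|\le CN$, and Lemma 1 gives (14).

*Step 3: smoothing.* Decrease $\gamma$ so that also $\Omega(K)^{1/4}\le CK^{-4\gamma}$. Let $\varphi_h$ be the centered Gaussian density on $U$ with covariance $h^2\mathbf I$. By duality,

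$$\|\Lambda*\varphi_h-\Lambda*\varphi_{h/2}\|_{L^1}=\sup_{|g|\le1}\mathbb E\big[\chi(\tilde{\mathbf x})\psi(\mathcal P_U\tilde{\mathbf x})\big],\qquad\psi=g*(\varphi_h-\varphi_{h/2}).$$

Here $\|\nabla^j\psi\|\le Ch^{-j}$ for $0\le j\le3$. For small $h$, choose $K$ with $K^\gamma\le\varepsilon(K)/h\le2K^\gamma$. We make three replacements in the expectation.

1. Replacing $\chi(\tilde{\mathbf x})$ by $\chi(\bar{\mathbf x}(K))$ costs at most $CK^{-4\gamma}$, by (9).
2. Replacing $\tilde{\mathbf x}$ by $\bar{\mathbf x}(K)+\mathbf M(K)$ inside $\psi$ costs at most $CK^{-3\gamma}$ on $H_K$, by (14). Off $H_K$ it costs at most $CK^{-8\gamma}$, by (9) and the support of $\chi$.
3. Replacing $\mathbf M(K)$ by $\mathbf G(K)$ costs at most $CK^{-\gamma}$, by Lemma 3.

When $\chi(\bar{\mathbf x}(K))>0$, the vector $\mathcal P_U\mathbf G(K)$ has a conditional density $\varphi$ on $U$ with $\|\nabla\varphi\|_{L^1}\le C/\varepsilon(K)$. Hence

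$$\|\varphi*(\varphi_h-\varphi_{h/2})\|_{L^1}\le Ch/\varepsilon(K)\le CK^{-\gamma},$$

which bounds the remaining expectation up to a constant. Altogether,

$$\|\Lambda*\varphi_h-\Lambda*\varphi_{h/2}\|_{L^1}\le CK^{-\gamma}\le Ch^{\gamma/(s-1/2+\gamma)}.$$

So $\Lambda*\varphi_{2^{-j}}$ is Cauchy in $L^1$. It converges weakly to $\Lambda$, and therefore $\Lambda$ has a density. ∎

### 6.3 Proof of Theorem 3

Write $\mathbf x_i=(x_i,y_i)$ and $\bar{\mathbf e}=(e^x,e^y)$. Take

$$f_1=\phi(x,y)-3y,\qquad f_2=4|y|,$$

with $\phi$ chosen as follows.

| Case | Situation | $\phi(x,y)$ |
|---|---|---|
| I | (a), (C3) fails | $\max(x_+^p,y)$ |
| II | (a), (C3) holds and (C2) fails | $\max(x_+^p,y)$ |
| III | (a), (C1) fails | $y_+^{1+\kappa}(2-\lvert x\rvert)^{-\kappa}+x_+$ |
| IV | (b) | $y_+^{1+\kappa}(2-\lvert x\rvert)^{-\kappa}$ |

In Cases III and IV, $\kappa\in(0,1)$ is so small that $\varepsilon/(t\alpha\rho^{1+\kappa})$ decays polynomially. This is possible because (C1) fails. The function $y_+^{1+\kappa}b^{-\kappa}$ is a perspective, hence convex for $b>0$, and it is nonincreasing in $b$. So it remains convex after substituting the concave function $b=2-|x|$.

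On $\mathcal X$ we have $f\ge x_+^p+|y|$ in Cases I–III and $f\ge|y|$ in Case IV. The solution sets and growth bounds are therefore as stated. The second component of $\mathbf g_1$ lies in $[-3,-1]$. Let $g(k)$ be its first component at $\mathbf x_1(k)$.

*Step 1: reaching a good state.* Put $x^\circ=1/2$ in Cases I–III and $x^\circ=0$ in Case IV. Define a law $\mathbb P_K$ by modifying the first coordinate of the messages in rounds $k<K$. Both nodes send $+1$ if $x_2(k)\le x^\circ$ and $-1$ otherwise, except that a node located at $\pm1$ sends its own value. All other roundings remain random.

Only finitely many choices are prescribed, and each has positive probability under $\mathbb P$. Thus $\mathbb P_K\ll\mathbb P$, and it suffices to show that $\mathbb P_K(\tilde{\mathbf x}=\mathbf 0)>0$ for large $K$. No constant below depends on $K$.

Both nodes use the same average message, and projection onto an interval is monotone and nonexpansive. Hence, for either sign,

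$$\big(\pm(x_1-x_2)(k+1)\big)_+\le(1-\beta)\big(\pm(x_1-x_2)(k)\big)_++\alpha\,(\mp g(k))_+.\tag{15}$$

By Lemma 4 in the appendix, $|x_1-x_2|\le C\rho$. Also $|x_2|<1$ at all times.

For large $k<K$, the coordinate $x_2$ therefore moves in the prescribed direction by an amount in $[\beta/2,2\beta]$. This includes the rounds in which node 1 cannot comply, since then the average message is $0$ and $x_2$ is within $C\rho$ of the opposite endpoint. Thus

$$|x_2(k+1)-x^\circ|\le\max\{|x_2(k)-x^\circ|-\beta(k)/2,\ 2\beta(k)\}.$$

Since $\sum\beta=\infty$ and $\beta(k+1)/\beta(k)\to1$, we obtain

$$|x_2(K)-x^\circ|\le3\beta(K)\qquad\text{for large }K.\tag{16}$$

*Step 2: a noise bound.* There are $k_0$ and $C$ such that, for $K\ge k_0$, with $\mathbb P_K$-probability at least $1/2$,

$$\Big|\sum_{j=k}^{l-1}\beta(j)e(j)\Big|\le C\Big(\ln k\sum_{j=k}^{l-1}\beta^2(j)\Big)^{1/2}\qquad\text{for all }l>k.\tag{17}$$

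This is asserted for $e=e^y$ and all $k\ge k_0$, and for $e=e^x$ and all $k\ge K$. Indeed, Azuma's inequality bounds the failure probability for each pair $k<l\le2k$ by $2k^{-4}$, and we take a union bound. Longer intervals split into dyadic blocks, whose bounds sum to at most a constant times the first. We work on this event from now on.

*Step 3: the second coordinate.* In Cases II–IV we have $3s>2a$. In Case II this follows from $\beta^2/\alpha\le\varepsilon^p=o(\rho)$. In the other two it follows from $s>a-1/4$ and $a>3/4$. We claim that in these cases, for some $k_1$,

$$\rho(k)/2\le y_1(k)\le8\rho(k)\qquad\text{for all }k\ge k_1.\tag{18}$$

Let $m_+=\max(y_1-7\rho,\ y_2)$ and $m_-=\max(\rho-y_1,\ -y_2)$. Before projection, the new value of $y_i$ is

$$(1-\beta/2)y_i+(\beta/2)y_{3-i}+\beta e^y+\alpha b_i,$$

where $b_1\in[1,3]$, $|b_2|\le4$, and $b_2=-4\operatorname{sign}y_2$ if $y_2\ne0$. For large $k$ this gives

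$$m_\pm(k+1)\le\max\{m_\pm(k)-\alpha/4\pm\beta e^y,\ C\beta\}.\tag{19}$$

To check (19), use $\beta\rho=\alpha$ and $0\le\rho(k)-\rho(k+1)=o(\alpha)$. Apart from the noise term:

- the new $y_1-7\rho$ is at most $m_+-\frac72\alpha+3\alpha+o(\alpha)$;
- the new $\rho-y_1$ is at most $m_-+\frac12\alpha-\alpha$;
- if $y_2>0$, the new $y_2$ is at most $m_++\frac72\alpha-4\alpha$;
- if $y_2<0$, the new $-y_2$ is at most $m_--4\alpha$.

If the sign condition in one of the last two lines fails, the new value of that quantity is at most $C\beta$. Projection can increase any of the four quantities only up to a nonpositive value. This proves (19).

Iterate (19) from $\lfloor e^{-12}l\rfloor$ to $l$. The term containing the initial value is at most $2-3+o(1)<0$. Every other term has the form

$$C\beta(k-1)\pm\sum_{j=k}^{l-1}\beta(j)e^y(j)-\frac14\sum_{j=k}^{l-1}\alpha(j),\qquad\lfloor e^{-12}l\rfloor<k\le l.$$

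On this interval, $\sum\beta^2\le(\beta^2(k)/\alpha(k))\sum\alpha$. So (17) and the arithmetic–geometric mean inequality give $m_\pm(l)\le C(\beta^2(l)/\alpha(l))\ln l$. This is $o(\rho(l))$ because $3s>2a$, and (18) follows.

*Step 4: Cases I and II.* In Case I, take $\vartheta=t^{-\lambda}$ with $0<\lambda<s-1/2$ and $(p-2)\lambda>1-a$. In Case II, take $\vartheta=(\rho/4)^{1/p}$. In both cases, $\varepsilon\sqrt{\ln k}=o(\vartheta)$.

Since $g\ge0$, (15) gives $x_1\le\bar x$, and projection can only increase $x_1$. Suppose that $\bar x<\vartheta$. In Case II, (18) then gives $g=0$. In Case I we have $g\le p\vartheta^{p-1}$, and $\sum_{j\ge k}\alpha(j)\vartheta^{p-1}(j)=o(\vartheta(k))$.

By (16), $\bar x(K)\ge\vartheta(K)$. If $\lim\bar x<0$, there is a last $k\ge K$ with $\bar x(k)\ge\vartheta(k)$. By (17), for large $K$,

$$\lim\bar x\ge\vartheta(k)-C\beta(k)-C\varepsilon(k)\sqrt{\ln k}-o(\vartheta(k))>0,$$

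a contradiction. So $\lim\bar x\ge0$, and Proposition 1 gives $\tilde{\mathbf x}=\mathbf 0$.

*Step 5: Cases III and IV.* By (18), for $k\ge k_1$ we have $g\ge-C\rho^{1+\kappa}$, and $g\le-c\rho^{1+\kappa}$ whenever $x_1<0$. By (15) and Lemma 4, $x_1-x_2\le C\rho^{2+\kappa}$. In Case IV, the same bound holds for $x_2-x_1$.

Suppose that $\lim\bar x<0$. Let $k\ge K$ be the first index from which $x_1$ stays negative. Then $\bar x(k)\ge-C(\beta(k)+\rho^{2+\kappa}(k))$. If $k>K$, this follows from $x_1(k-1)\ge0$. If $k=K$, which is possible only in Case IV, it follows from (16).

From time $k$ on, projection does not change the first coordinate. Hence, for large $K$,

$$\lim\bar x\ge c\sum_{j\ge k}\alpha(j)\rho^{1+\kappa}(j)-C\big(\beta(k)+\rho^{2+\kappa}(k)+\varepsilon(k)\sqrt{\ln k}\big)>0,$$

because the sum is at least $c\,t\alpha(k)\rho^{1+\kappa}(k)$. This contradiction gives $\lim\bar x\ge0$, which settles Case III. In Case IV, the symmetric argument also gives $\lim\bar x\le0$. In both cases $\tilde{\mathbf x}=\mathbf 0$. ∎

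**Remark 3.** For $a=p=1$ and $s>3/4$ we are in Case II. The same proof applies to $\phi=\max(x,y)$. On $\mathcal X$ we then have $f_1=\frac12|x-y|+\frac12|x-5y+7|-\frac72$ and $f_2=|4y|$, which is an absolute-loss regression problem.

## 7 Concluding Remarks

We have studied which solution the randomly quantized subgradient method selects. For the step sizes (3), conditions (C1)–(C3) are necessary and sufficient for the limit to be almost surely a relative interior point or a locked point, on every problem with growth exponent $p$. For $p\le2$, the exponent $s=a-1/4$ separates guaranteed densities from possible interior atoms off the grid.

Three points remain open. We do not know whether the density exists at $s=a-1/4$ for objectives that are neither polyhedral nor quadratic. We have not treated the density for $p>2$ when (C2) or (C3) fails. We have also not described the law on the locked points.

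## A Proofs of Results in Section 4.1

We use the following form of Chung's lemma.

**Lemma 4** ([15]). Let $z(k)\ge0$ satisfy $z(k+1)\le(1-ct^{-\gamma})z(k)+Ct^{-\gamma-\lambda}$ for large $k$, where $0<\gamma\le1$ and $\lambda>0$. If $\gamma=1$, assume $c>\lambda$. Then $z(k)=O(t^{-\lambda})$.

### A.1 Proof of Lemma 1

The convex combination in (2) lies in $\mathcal X$, so $\|\boldsymbol\nu_i\|\le\|\mathbf g_i(\mathbf x_i)\|\le C$. This gives the first two bounds.

Let $\mathbf Y$ and $\mathbf E$ have rows $(\mathbf x_i-\bar{\mathbf x})^T$ and $(\mathbf e_i-\bar{\mathbf e})^T$, and put $\mathbf B=(1-\beta)\mathbf I+\beta\mathbf A$. Then $\mathbf Y(k+1)$ differs from $\mathbf B\mathbf Y(k)+\beta\mathbf A\mathbf E(k)$ by at most $C\alpha$ in Frobenius norm. On matrices with zero column sums, $\mathbf B$ has norm at most $1-(1-\sigma_2)\beta$.

Define $\mathbf N(0)=0$, $\mathbf N(k+1)=\mathbf B\mathbf N(k)+\beta\mathbf A\mathbf E(k)$, and $N=\|\mathbf N\|$. Then

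$$\mathbb EN^2(k+1)\le(1-c\beta)\mathbb EN^2(k)+C\beta^2,$$

$$\|(\mathbf Y-\mathbf N)(k+1)\|\le(1-c\beta)\|(\mathbf Y-\mathbf N)(k)\|+C\beta\rho.$$

Lemma 4 gives $\mathbb EN^2\le C\beta$ and $\|\mathbf Y\|\le C\rho+N$. By the Cauchy–Schwarz inequality and (4),

$$\sum_{k\ge K}\alpha\sqrt\beta\le\Big(\sum_{k\ge K}\beta^2\Big)^{1/2}\Big(\sum_{k\ge K}\alpha^2/\beta\Big)^{1/2}\le C\varepsilon(K)\sqrt{\Omega(K)}.$$

Finally, let $\mathbf z\in\mathcal X^*$. Convexity and Lipschitz continuity give

$$\mathbf g_i(\mathbf x_i)^T(\bar{\mathbf x}-\mathbf z)\ge f_i(\bar{\mathbf x})-f_i(\mathbf z)-C\|\mathbf Y\|.$$

Since $\boldsymbol\nu_i(k)^T(\mathbf x_i(k+1)-\mathbf z)\ge0$, we also have $\boldsymbol\nu_i^T(\bar{\mathbf x}-\mathbf z)\ge-C(\|\mathbf Y\|+\beta)$. Averaging over $i$, and using Assumption 1 and $\beta\le\rho$, proves (6). ∎

### A.2 Proof of Lemma 2

By (5), $\delta^2(k+1)\le\|\bar{\mathbf x}(k+1)-\boldsymbol\pi(k)\|^2\le\delta^2(k)+D(k)$, where

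$$D=-2\alpha(w-\eta)+2\beta\,\bar{\mathbf e}^T(\bar{\mathbf x}-\boldsymbol\pi)+C\beta^2.\tag{20}$$

The middle term has zero conditional mean. Also $|D|\le C\beta$, $\mathbb E\eta\le C\omega$ and $\beta^2\le\alpha\omega$.

Suppose first that $p\le2$. For a constant $\theta>0$, let $\Psi=e^{\theta\delta^2}-1$. Then $\Psi(k+1)\le\Psi(k)+\theta e^{\theta\delta^2}D+C\beta^2$. The inequality $1-e^{-r}\le r^{p/2}$ gives $\theta\delta^pe^{\theta\delta^2}\ge\theta^{1-p/2}\Psi$. With (7), we obtain

$$\mathbb E\Psi(k+1)\le\big(1-2\mu\theta^{1-p/2}\alpha\big)\mathbb E\Psi(k)+C\alpha\omega.$$

When $a=1$, the decay exponent of $\omega$ is $\min(1-s,2s-1)\le1/3$. In that case $2\mu\theta^{1-p/2}>1/3$, by taking $\theta$ large if $p<2$ and by assumption if $p=2$. Lemma 4 now gives $\mathbb E\delta^2\le C\omega\le C\Omega$.

Suppose next that $p>2$ and that (C2) and (C3) hold. Then $\omega\le2\varepsilon^p$, and $\alpha\varepsilon^{p-2}=t^{-\gamma}$ with $\gamma\le1$. Young's inequality gives $\mu\delta^p\ge\varepsilon^{p-2}\delta^2-C\varepsilon^p$. Thus

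$$\mathbb E\delta^2(k+1)\le(1-2t^{-\gamma})\mathbb E\delta^2(k)+Ct^{-\gamma}\varepsilon^2,$$

and Lemma 4 gives $\mathbb E\delta^2\le C\varepsilon^2\le C\Omega$.

Summing $\delta^2(k+1)\le\delta^2(k)+D(k)$ over $k\ge K$ proves (8) with

$$R(K)=C_0\sum_{k\ge K}\alpha N+\Big|\sum_{k\ge K}\beta\,\bar{\mathbf e}^T(\bar{\mathbf x}-\boldsymbol\pi)\Big|.$$

Lemma 1 bounds the mean of the first term. The second has second moment at most $C\sum_{k\ge K}\beta^2\,\mathbb E\delta^2\le C\varepsilon^2(K)\Omega(K)$.

For (9), apply (6) with $\mathbf z=\boldsymbol\pi(K)$. For $k\ge K$,

$$\|\bar{\mathbf x}(k+1)-\mathbf z\|^2\le\|\bar{\mathbf x}(k)-\mathbf z\|^2+2\alpha\eta+2\beta\,\bar{\mathbf e}^T(\bar{\mathbf x}(k)-\mathbf z)+C\beta^2.$$

Summing and using Doob's inequality gives

$$\mathbb E\sup_{k\ge K}\|\bar{\mathbf x}(k)-\mathbf z\|^2\le C\big(\Omega(K)+\varepsilon(K)\big)\le C\sqrt{\Omega(K)}.$$

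The triangle inequality yields (9). ∎

### A.3 Proof of Lemma 3

We use Lindeberg's replacement method. Given $\mathcal F_K$, let $\mathbf Z$ be centered Gaussian with covariance $\boldsymbol\Sigma=\mathbf V(\bar{\mathbf x}(K))/n$. For $k\ge K$, put

$$\psi_k(\mathbf y)=\mathbb E_{\mathbf Z}\,\psi\Big(\mathbf y+\Big(\sum_{j\ge k}\beta^2(j)\Big)^{1/2}\mathbf Z\Big),\qquad\mathbf m_k=\sum_{j=K}^{k-1}\beta(j)\bar{\mathbf e}(j).$$

The functions $\psi_k$ obey the same derivative bounds as $\psi$, and $\psi_k(\mathbf y)=\mathbb E_{\mathbf Z}\psi_{k+1}(\mathbf y+\beta(k)\mathbf Z)$. Expanding $\psi_{k+1}$ to second order at $\mathbf m_k$ gives

$$\big|\mathbb E[\psi_{k+1}(\mathbf m_{k+1})\mid\mathcal F_k]-\psi_k(\mathbf m_k)\big|\le\frac{C\beta^2(k)}{h^2}\Big\|\frac1{n^2}\sum_i\mathbf V(\mathbf x_i(k))-\boldsymbol\Sigma\Big\|+\frac{C\beta^3(k)}{h^3}.$$

Since $\mathbf V$ is Lipschitz, Lemma 1 and (9) bound the mean of the matrix norm by $C\Omega(K)^{1/4}$. Also,

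$$\sum_{k\ge K}\beta^3(k)\le C\varepsilon^3(K)(K+2)^{-1/2}\le C\varepsilon^3(K)\Omega(K)^{1/4}.$$

Finally, $\psi_K(\mathbf m_K)=\mathbb E[\psi(\mathbf G(K))\mid\mathcal F_K]$, while $\psi_k(\mathbf m_k)\to\psi(\mathbf M(K))$ boundedly. Summing over $k\ge K$ and using $h\le\varepsilon(K)$ completes the proof. ∎
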